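\documentclass[10pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\V}{\ve{V}}
\newcommand{\W}{\ve{W}}
\newcommand{\HH}{\ve{H}}
\newcommand{\M}{\ve{M}}
\newcommand{\X}{\ve{X}}
\newcommand{\U}{\ve{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Nonnegative matrix factorization at unbounded dynamic range:\\ the choice of $\beta$, optimal rates and computational limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $F\times N$ matrix of nonnegative rank at most $K$ under multiplicative Gamma noise, the usual model for audio spectrograms. Every entry, however small, is to be estimated in relative error, and nothing is assumed about the factors. We first show that nonnegative matrix factorization (NMF) with the Itakura-Saito divergence ($\beta=0$) has total error $O(K(F+N)\log(F+N))$, which is minimax optimal up to the logarithm. With any other $\beta$-divergence, NMF can be wrong on $(F-K)(N-K)$ entries. We then determine what is achievable in polynomial time. For every fixed $K$, we give an algorithm that attains the minimax rate up to logarithmic factors in $(F+N)^{4+o(1)}$ operations. It returns a matrix but no factors, and this is unavoidable: for every fixed $K\ge6$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that returns $K$ nonnegative components has a mean error decreasing at any polynomial rate, even though the data follow the model exactly. The statistical bound extends to missing data and to an unknown number of components.
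\end{abstract}

{\small\noindent{\bf Keywords:} Nonnegative matrix factorization (NMF), $\beta$-divergence, Itakura-Saito divergence, multiplicative noise, minimax rates, computational complexity.}

\section{Introduction}

NMF approximates a nonnegative $F\times N$ matrix $\V$ by a product $\W\HH$ of nonnegative matrices of sizes $F\times K$ and $K\times N$ \citep{lee99}. The factors are commonly obtained by minimizing the $\beta$-divergence $D_\beta(\V|\W\HH)$. \citet{fi11} constructed descent algorithms for every real $\beta$, which leaves the user with the choice of this parameter. Their Section~2.1 explains what is at stake. The $\beta$-divergence is homogeneous of degree $\beta$, so only the Itakura-Saito (IS) divergence, $\beta=0$, gives equal weight to loud and quiet entries. In the piano experiment of \citet{fbd09}, faint components were recovered with $\beta=0$ and were lost or damaged with $\beta=1$ or $2$.

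This observation raises a precise question. Suppose that $\V$ is a matrix $\M=\W\HH$, with entries $\mu_{fn}$, corrupted by multiplicative noise. Measure the error of an estimate $\X$ by
\begin{equation}\label{eq:loss}
L(\X,\M)=\sum_{f,n}\min\Big\{1,\ \log^2\frac{x_{fn}}{\mu_{fn}}\Big\}.
\end{equation}
The raw data have an error of order $FN$, whereas the model has about $Km$ parameters, where $m=F+N$. Can an error of order $Km$ be reached \emph{whatever the dynamic range of $\M$}? If so, with which $\beta$, and at what computational cost?

The usual theory of low-rank estimation does not cover this question. Error bounds for factor models, such as those of \citet{soni16}, \citet{sam18} and \citet{zhang20}, assume bounded factors and concern the absolute error, which ignores quiet entries. Biwhitening \citep{landa22} rescales rows and columns before a singular value decomposition (SVD), and relies on the rescaled variances being comparable. A rank-two example shows the difficulty:
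\begin{equation}\label{eq:example}
\mu_{fn}=Z^{f-n}+Z^{n-f},\qquad 1\le f,n\le N,\quad Z\gg1 .
\end{equation}
The ratio $\mu_{fn}\mu_{nf}/(\mu_{ff}\mu_{nn})\ge Z^{2|f-n|}/4$ is invariant under rescaling of rows and columns, so no rescaling flattens this matrix. Taking logarithms makes the noise additive but destroys the low rank, because $\log\mu_{fn}/\log Z$ tends to the nonsingular matrix with entries $|f-n|$.

This paper answers the question, up to logarithmic factors, through four theorems. The first two are statistical. IS-NMF has error $O(Km\log m)$ for every $\M$, and no estimator has a worst-case error of smaller order than $Km$ (Theorem~\ref{th:is}). For every $\beta\neq0$ and $K\ge2$, the worst-case error of $\beta$-NMF is at least $(F-K)(N-K)$ (Theorem~\ref{th:beta}). The other two are computational and are our main contribution. For every fixed $K$, an error $O(m\log^{4K+3}m)$ can be reached in $m^{4+o(1)}$ operations (Theorem~\ref{th:algo}). To our knowledge, no polynomial-time estimator was known to converge at a polynomial rate in this setting. Yet for $K\ge6$ and $F=N$, a polynomial-time algorithm that must output $\W$ and $\HH$ cannot guarantee an error $N^{2-\epsilon}$ for any $\epsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{th:hard}). Requiring the factors therefore forfeits nearly all of the possible gain over the raw data.

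Section~\ref{sec:prelim} specifies the model. Section~\ref{sec:stat} compares the values of $\beta$. Section~\ref{sec:algo} constructs the polynomial-time estimator, and Section~\ref{sec:hard} proves the hardness of estimation in factored form. Section~\ref{sec:var} treats missing data and unknown $K$, and Section~\ref{sec:conc} lists open questions. The results are theoretical and we report no simulations.

\section{Preliminaries}\label{sec:prelim}

\subsection{The $\beta$-divergence and scale}

For $x,y>0$, the $\beta$-divergence \citep{basu98,fi11} can be written as
\[
d_\beta(x|y)=\int_x^y t^{\beta-2}(t-x)\,dt,
\]
and $D_\beta(\V|\X)=\sum_{f,n}d_\beta(v_{fn}|x_{fn})$. In particular $d_0(x|y)=x/y-\log(x/y)-1$. As a function of $y$, $d_\beta(x|y)$ decreases strictly to zero on $(0,x]$ and increases strictly afterwards. It also satisfies
\begin{equation}\label{eq:scale}
d_\beta(\kappa x|\kappa y)=\kappa^\beta d_\beta(x|y),\qquad \kappa>0 .
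\end{equation}

\subsection{Task}

\paragraph{Observation model} We observe
\begin{equation}\label{eq:model}
v_{fn}=\mu_{fn}\,g_{fn},
\end{equation}
where $\M$ has positive entries and the $g_{fn}$ are independent Gamma variables with mean one and fixed rational shape $\alpha\ge1$. The Gaussian model of power spectrograms corresponds to $\alpha=1$ \citep{fbd09}. The Kullback-Leibler divergence between the laws of $\V$ under $\M$ and $\M'$ is $\alpha D_0(\M|\M')$.

For $1\le K\le\min\{F,N\}$, let $\cM_K$ be the set of matrices with positive entries that can be written $\W\HH$ with $\W\in\RR_+^{F\times K}$ and $\HH\in\RR_+^{K\times N}$. We impose no bounds, incoherence or separability. The factors are then not identifiable in general, and accuracy always refers to the product.

\paragraph{Estimators} A \emph{$\beta$-NMF estimator} with tolerance $\delta\ge0$ is a measurable function $\hat\X$ of $\V$, with values in $\cM_K$, such that
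\begin{equation}\label{eq:est}
D_\beta(\V|\hat\X)\le\inf_{\X\in\cM_K}D_\beta(\V|\X)+\delta .
\end{equation}

\paragraph{Notation} We write $m=F+N$ and $\lambda_{fn}=\log\mu_{fn}$. A \emph{block} is a product $A\times B$ of nonempty sets of rows and columns, and its \emph{size} is $|A|+|B|$. Inequalities and maxima between vectors or matrices are entrywise. Constants in $O(\cdot)$ depend only on $\alpha$ in Sections~\ref{sec:stat} and~\ref{sec:var}, and only on $\alpha$ and $K$ in Sections~\ref{sec:algo} and~\ref{sec:hard}.

\section{The error of $\beta$-NMF}\label{sec:stat}

In this section we show that $\beta=0$ is nearly optimal and that every other value fails.

\subsection{The Itakura-Saito divergence}

The set $\cM_K$ is unbounded, but its elements can be compared with a fixed matrix in only a limited number of ways.

\begin{lemma}[Discretization]\label{lem:net}
Let $\M$ be any positive matrix, $b\ge1$, $\eta\in(0,1)$ and $b'=b+\log(4K/\eta)$. There is a set $\cN$ of at most $(13FNb'/\eta)^{Km}$ real matrices with the following property. For every $\X\in\cM_K$, the matrix with entries $\log(x_{fn}/\mu_{fn})$, clipped to $[-b,b]$, is entrywise within $\eta$ of an element of $\cN$.
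\end{lemma}

\begin{proof}
By continuity it suffices to treat positive factors. Take a grid of at most $6b'/\eta$ points in $[-b',b']$, including both endpoints, with spacing at most $\eta/2$. For each $k$, record the signs of
\[
\log w_{fk}+\log h_{kn}-\lambda_{fn}-t
\]
for all $f,n$ and all grid points $t$. These are $P\le6FNb'/\eta$ affine functions of $m$ real variables, so they have at most $\sum_{i\le m}2^i\binom Pi\le(2P+1)^m$ sign patterns. Hence there are at most $(13FNb'/\eta)^{Km}$ records.

Suppose that $\X$ and $\X'$ have the same record, and fix an entry. For each $k$, the numbers $w_{fk}h_{kn}$ and $w'_{fk}h'_{kn}$ are both at least $e^{b'}\mu_{fn}$, or both at most $e^{-b'}\mu_{fn}$, or within a factor $e^{\eta/2}$ of each other. If the first case occurs for some $k$, both clipped values equal $b$. Otherwise
\[
x_{fn}\le e^{\eta/2}x'_{fn}+\tfrac\eta4e^{-b}\mu_{fn}\le e^\eta\max\{x'_{fn},e^{-b}\mu_{fn}\},
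\]
and symmetrically, so the clipped values differ by at most $\eta$. We keep one clipped matrix per record.
\end{proof}

The upper bound below does not require $\M$ to have low rank.

\begin{theorem}[Near-optimality of IS-NMF]\label{th:is}
\leavevmode
\begin{itemize}
\item[(i)] For every positive matrix $\M$, every $0$-NMF estimator with tolerance $\delta$ satisfies
\[
\EE\,L(\hat\X,\M)\le5\inf_{\X\in\cM_K}D_0(\M|\X)+5\delta+O(Km\log m).
\]
\item[(ii)] Every estimator $\hat\X$ with positive entries satisfies $\sup_{\M\in\cM_K}\EE\,L(\hat\X,\M)\ge Km/(128\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bound}: Let $a=\inf_{\cM_K}D_0(\M|\X)+\delta$. Since $L\le FN$, we may assume $a\le FN$. For a real matrix $\Delta$, put
\[
\cE(\Delta)=\sum_{f,n}\big[g_{fn}(e^{-\Delta_{fn}}-1)+\Delta_{fn}\big],\qquad L(\Delta)=\sum_{f,n}\min\{1,\Delta_{fn}^2\}.
\]
If $\Delta_{fn}=\log(x_{fn}/\mu_{fn})$, then $\cE(\Delta)=D_0(\V|\X)-D_0(\V|\M)$, whose mean is $D_0(\M|\X)$ for deterministic $\X$. By \eqref{eq:est}, the matrix $\hat\Delta$ associated with $\hat\X$ thus satisfies $\EE\,\cE(\hat\Delta)\le a$.

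For deterministic $\Delta$, the Laplace transform of the Gamma law gives
\begin{equation}\label{eq:laplace}
\EE\,e^{-\alpha\cE(\Delta)/2}=\prod_{f,n}\cosh(\Delta_{fn}/2)^{-\alpha}\le e^{-\alpha L(\Delta)/10},
\end{equation}
where we used
\begin{equation}\label{eq:cosh}
\log\cosh(t/2)\ge1-1/\cosh(t/2)\ge\min\{1,t^2\}/9 .
\end{equation}
Apply Lemma~\ref{lem:net} with $b=3m^4$ and $\eta=1/(10m^4)$. Let $Y$ be the positive part of $\max_{\Delta\in\cN}[L(\Delta)/5-\cE(\Delta)]$. By \eqref{eq:laplace} and Jensen's inequality,
\[
\EE\,Y\le\tfrac2\alpha\log(1+|\cN|)=O(Km\log m).
\]

Let $D^*=D_0(\V|\M)=\sum d_0(g_{fn}|1)$. We have $\EE (D^*)^2=O(m^4)$ and $\EE D_0(\V|\hat\X)\le a+\EE D^*=O(m^2)$. The event $\Omega$ on which $D^*$ and $D_0(\V|\hat\X)$ are both at most $m^4$ therefore has probability $1-O(m^{-2})$. Since $d_0(x|y)\ge|\log(x/y)|-1$ and $d_0(x|y)\ge x/(2y)-1$, on $\Omega$ we have
\[
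|\hat\Delta_{fn}|\le b,\qquad\sum_{f,n} g_{fn}e^{-\hat\Delta_{fn}}\le4m^4 .
\]
The element $\Delta\in\cN$ that approximates $\hat\Delta$ then satisfies $\cE(\Delta)\le\cE(\hat\Delta)+1$ and $L(\hat\Delta)\le L(\Delta)+1$. Outside $\Omega$ we use $L\le FN$ and $\cE(\hat\Delta)\ge-D^*$. In all cases,
\[
L(\hat\Delta)\le5\cE(\hat\Delta)+5Y+6+(FN+5D^*)\mathbf 1_{\Omega^c}.
\]
The last term has mean $O(m)$ by the Cauchy-Schwarz inequality, which proves (i).

\emph{Lower bound}: By symmetry assume $N\ge F$. Split the rows into $K$ groups of at most $2F/K$ rows, and let the columns of $\W$ be the indicators of the groups. Let $h_{kn}=e^{\pm\kappa}$ with independent uniform signs, where $\kappa^2=K/(16\alpha F)$. Two laws of $\V$ that differ by one sign have Kullback-Leibler divergence at most $\alpha(2F/K)(2\kappa)^2=1/2$, hence total variation distance at most $1/2$. Any value of $\log\hat x_{fn}$ is at distance at least $\kappa$ from one of $\pm\kappa$. Averaging over the signs, each entry contributes at least $\kappa^2/4$ to $\EE L$. The total is at least $KN/(64\alpha)\ge Km/(128\alpha)$.
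\end{proof}

\subsection{Other values of $\beta$}

When $\beta\ne0$, the noise in a few heavily weighted columns can absorb all $K$ components.

\begin{theorem}[Failure for $\beta\neq0$]\label{th:beta}
Let $\beta\ne0$ and $2\le K<\min\{F,N\}$. Every $\beta$-NMF estimator, with any fixed tolerance, satisfies
\[
\sup_{\M\in\cM_2}\EE\,L(\hat\X,\M)\ge(F-K)(N-K).
\]
\end{theorem}

\begin{proof}
Let $\mu_{fn}=\kappa$ for $n\le K$ and $\mu_{fn}=Z^f$ for $n>K$, with $Z>1$. Let $\ve G$ be the $F\times K$ matrix of the noise in the first $K$ columns. Almost surely all its $K\times K$ submatrices are invertible. So there are $\sigma>0$ and a neighborhood of $\ve G$, both depending only on $\ve G$, in which every matrix $\ve G'$ has rank $K$ and satisfies
\begin{equation}\label{eq:generic}
\max_{f\in I}|[\ve G'\ve u]_f|\ge\sigma\max_f|[\ve G'\ve u]_f|\qquad\text{for all }\ve u\in\RR^K\text{ and }|I|=K .
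\end{equation}

Take $\W=\ve G$, and let $\HH$ consist of $\kappa$ times the identity followed by columns of ones. This fits the first $K$ columns exactly, at a total cost $C_0$ that does not depend on $\kappa$. By \eqref{eq:scale} and \eqref{eq:est},
\[
\sum_f\sum_{n\le K}d_\beta(g_{fn}|\hat x_{fn}/\kappa)\le\kappa^{-\beta}(C_0+\delta).
\]
Let $\kappa^\beta\to\infty$ with the noise fixed. The first $K$ columns of $\hat\X/\kappa$ converge to $\ve G$. Eventually they form a matrix $\ve G'$ as above, and they then span all columns of $\hat\X$.

Suppose that a column $n>K$ of $\hat\X$ is within a factor $e$ of $\M$ on $K+1$ rows. Applying \eqref{eq:generic} to the first $K$ of these rows gives $\sigma\le e^2/Z$. On the event $\sigma>e^2/Z$, we therefore eventually have $L\ge(F-K)(N-K)$. We conclude with Fatou's lemma and by letting $Z\to\infty$.
\end{proof}

This is a worst-case statement about $\beta$-NMF applied directly to $\V$. It does not prevent a nonzero $\beta$ from performing well on a particular dataset.

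\paragraph{Connections with other works} The use of \eqref{eq:laplace} on a finite set follows \citet{barron91}, and was applied to bounded factor models by \citet{soni16}. Counting sign patterns of low-rank matrices is an idea of \citet{srebro04}. Combined with the robust estimators of \citet{baraud24}, it offers another route to the existence of an estimator with error $O(Km\log m)$. Theorem~\ref{th:is}(i) establishes this rate for the criterion used in practice. Part (ii) is the standard hypercube argument, as in \citet{sam18}. None of these estimators comes with a polynomial-time algorithm.

\section{A polynomial-time estimator}\label{sec:algo}

In this section $\M\in\cM_K$. Example~\eqref{eq:example} shows that one rescaling of the rows and columns is not enough. We use many rescalings, each read from a few noisy columns, and each bringing part of the matrix into a limited range. Denoising a block at a given rescaling costs an error nearly proportional to its size, and a greedy choice keeps the total size nearly linear in $m$.

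Since $L\le FN$ and constants may depend on $K$ and $\alpha$, we may assume in the proofs that $m$ is large.

\subsection{Description of the algorithm}

Set
\[
\ell=\lceil\log_2m\rceil,\qquad\tau=8\ell,\qquad\Gamma=K\ell^{K-1},\qquad Q=2\tau(2\Gamma)^{4K}.
\]
We work with $y_{fn}=\log v_{fn}-\EE\log g_{fn}=\lambda_{fn}+\xi_{fn}$. The $\xi_{fn}$ are independent and centered, and $\EE e^{|\xi_{fn}|/2}=O(1)$. Hence the event
\[
\Omega_1=\{\,|\xi_{fn}|\le\tau\text{ for all }f,n\,\}
\]
has probability $1-O(m^{-3})$.

\paragraph{Rescaling} A \emph{seed} is a row $f_0$ together with a list $S$ of $4K$ columns. It defines
\begin{equation}\label{eq:level}
r_f=\Big\lceil\max_{n\in S}(y_{fn}-y_{f_0n})\Big\rceil,\qquad c_n=\Big\lceil\max_f(y_{fn}-r_f)\Big\rceil,\qquad z_{fn}=y_{fn}-r_f-c_n\le0 .
\end{equation}
An entry is \emph{exposed} by the seed if $z_{fn}\ge-13\tau$.

\paragraph{Shrinkage} Let $\psi(z)=\log(e^z+e^{-16\tau})$. Given a seed and a block $A\times B$ of size $s$, let $\U$ be the matrix of the $\psi(z_{fn})$ on the block. Let $\hat\U$ be obtained from the SVD of $\U$ by keeping only the singular values larger than $\tau^2\sqrt s$. At an exposed entry of the block, we estimate $\lambda_{fn}$ by
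\begin{equation}\label{eq:shrink}
\hat\lambda_{fn}=\hat u_{fn}+r_f+c_n .
\end{equation}

\paragraph{Greedy loop} Let $\cU$ be the set of entries not yet estimated, initially all of them, and let $\cU_f=\{n:(f,n)\in\cU\}$. While $\cU\neq\emptyset$, we perform the following round.
\begin{enumerate}
\item For each row $f_0$ with $\cU_{f_0}\ne\emptyset$, draw $Q$ seeds $(f_0,S)$, taking the elements of $S$ independently and uniformly in $\cU_{f_0}$.
\item For a given seed, define the \emph{density} of a block as the number of exposed entries of $\cU$ that it contains, divided by its size. For each seed, find a block whose density is at least half the maximum. Keep the seed and block with the largest density found.
\item At the exposed entries of $\cU$ in this block, set $\hat x_{fn}=\exp\hat\lambda_{fn}$ using \eqref{eq:shrink}, and remove these entries from $\cU$.
\end{enumerate}
Step 2 is a densest subgraph problem in a bipartite graph. Deleting vertices of minimum degree one at a time, and keeping the best graph met, achieves half the maximum in linear time \citep{charikar00}. For $n\in S$, \eqref{eq:level} gives $r_{f_0}=0$ and $c_n=\lceil y_{f_0n}\rceil$, so $(f_0,n)$ is exposed. Every round thus removes an entry, and there are at most $FN$ rounds.

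\subsection{Error on one block}

The seed and the block depend on the noise, so we need a bound that holds for all of them at once.

\begin{lemma}\label{lem:block}
With probability $1-O(m^{-3})$, for every seed and every block of size $s$, the sum of $(\hat\lambda_{fn}-\lambda_{fn})^2$ over the exposed entries of the block is $O(s\,\ell^{2K+4})$.
\end{lemma}

\begin{proof}
Let $\bar\xi_{fn}$ be $\xi_{fn}$ clipped to $[-\tau,\tau]$, let $\bar\xi$ have the same law, and let $\Psi(t)=\EE\,\psi(t+\bar\xi)$. Write $\lambda'_{fn}=\lambda_{fn}-r_f-c_n$, and let $\bar\U$ be the matrix of the $\Psi(\lambda'_{fn})$ on the block.

\emph{Noise}: First fix the block and the integers $r_f,c_n$ on it. The variables $\psi(\lambda'_{fn}+\bar\xi_{fn})-\Psi(\lambda'_{fn})$ are independent and centered. Each ranges over an interval of length at most $2\tau$, because $\psi$ is $1$-Lipschitz. The operator norm of the matrix they form is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres, and there are at most $9^s$ pairs of net points. By Hoeffding's inequality, this norm exceeds $\tau^2\sqrt s/2$ with probability at most $9^se^{-\tau^2s/32}$.

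There are at most $m^{4K+1}$ seeds and $m^s$ blocks of size $s$. On $\Omega_1$, each $r_f$ and $c_n$ is within $3\tau+1$ of the deterministic number obtained from \eqref{eq:level} with $\lambda$ in place of $y$ and no rounding. Given the seed, it thus belongs to a deterministic set of at most $7\tau$ integers. Since $\tau^2\ge64\log^2m$,
\[
\sum_{s\ge2}m^{4K+1}(63\tau m)^se^{-\tau^2s/32}=O(m^{-3}).
\]
So with probability $1-O(m^{-3})$, the event $\Omega_1$ holds and $\|\U-\bar\U\|_{\rm op}\le\tau^2\sqrt s/2$ for all seeds and blocks. The rest of the proof is deterministic on this event.

\emph{Approximate rank}: We have $\lambda'_{fn}=z_{fn}-\xi_{fn}\le\tau$ at every entry. Discarding null components, write $e^{\lambda'_{fn}}=\sum_kw'_{fk}h'_{kn}$ with nonnegative factors and $\max_fw'_{fk}=1$. Then $h'_{kn}\le e^\tau$, and
\[
\Psi(\lambda'_{fn})=\EE\log\Big(e^{-16\tau}+e^{\bar\xi}\sum_kw'_{fk}h'_{kn}\Big),
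\]
where the expectation is over $\bar\xi$ only. Setting to zero all $w'_{fk}\le2^{-30\tau}$ changes this value by at most $Ke^{18\tau}2^{-30\tau}\le Ke^{-2\tau}$. Round each remaining $w'_{fk}$ up to a power of two, and group the rows that have the same rounded vector $(\bar w_k)_k$. There are at most $(30\tau+1)^K$ groups.

Within a group, $w'_{fk}=\bar w_k(1-t_{fk})$ with $0\le t_{fk}\le1/2$, and the logarithm above equals
\[
\log\Big(e^{-16\tau}+e^{\bar\xi}\sum_k\bar w_kh'_{kn}\Big)+\log\Big(1-\sum_k\theta_kt_{fk}\Big).
\]
Here the $\theta_k$ are nonnegative, have sum at most one, and depend on $n$ and $\bar\xi$ but not on $f$. Truncating the series of the second logarithm at degree $\tau$ leaves an error of at most $2^{-\tau}$. After taking expectations, we obtain a polynomial of degree at most $\tau$ in $(t_{fk})_k$ whose coefficients depend only on $n$. Its values form a matrix of rank at most $(\tau+1)^K$. Summing over the groups, $\bar\U$ is entrywise within $O(m^{-3})$ of a matrix $\U_0$ of rank at most
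\[
J=(30\tau+1)^K(\tau+1)^K=O(\ell^{2K}).
\]

\emph{Thresholding}: It follows that $\|\U-\U_0\|_{\rm op}\le\tau^2\sqrt s$. By Weyl's inequality $\hat\U$ has rank at most $J$, and $\|\hat\U-\U_0\|_{\rm op}\le2\tau^2\sqrt s$. The squared Frobenius norm of $\hat\U-\U_0$ is therefore at most $8J\tau^4s$.

Finally, at an exposed entry, $\lambda'_{fn}+\bar\xi\ge-15\tau$. Since $0\le\psi(z)-z\le e^{-\tau}$ for $z\ge-15\tau$ and $|\EE\bar\xi|=O(e^{-\tau/2})$, we get $|\Psi(\lambda'_{fn})-\lambda'_{fn}|=O(m^{-3})$. The claim follows from $\hat\lambda_{fn}-\lambda_{fn}=\hat u_{fn}-\lambda'_{fn}$.
\end{proof}

\subsection{Total size of the blocks}

We use the classical decomposition of a dominance relation \citep{bentley80}.

\begin{lemma}\label{lem:dom}
Attach a point $\ve p_f\in\RR^{d}$ to each row and a point $\ve q_n\in\RR^d$ to each column, for at most $m$ rows and columns in all. The set $\{(f,n):\ve q_n\le\ve p_f\}$ can be partitioned into blocks so that each row and each column takes part in at most $\ell^d$ of them.
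\end{lemma}

\begin{proof}
The case $d=0$ is trivial. For $d=1$, sort all the points, placing columns first in case of ties, and write their ranks with $\ell$ bits. Then $q_n\le p_f$ exactly when the two ranks have a common prefix followed by $0$ for $n$ and by $1$ for $f$. Each prefix defines a block, and each point takes part in at most $\ell$ of them. For general $d$, take the intersections of one block from each coordinate.
\end{proof}

For the next two lemmas, replace the zeros of $\W$ and $\HH$ by positive numbers so small that the product changes by a factor of at most $2$. Let $a_{fk}$ and $b_{kn}$ be the logarithms of the resulting entries, and let
\[
T_{fn}=\max_k(a_{fk}+b_{kn}).
\]
Then $|T_{fn}-\lambda_{fn}|\le\log2K\le\tau$, so $|T_{fn}-y_{fn}|\le2\tau$ on $\Omega_1$. We say that $k$ \emph{dominates} at $(f,n)$ if it attains this maximum. This means $\ve q^k_n\le\ve p^k_f$, where
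\[
\ve p^k_f=(a_{fk}-a_{fj})_{j\ne k},\qquad\ve q^k_n=(b_{jn}-b_{kn})_{j\ne k}.
\]
A column $n$ is \emph{$k$-below} a list $S$ if $\ve q_n^k\le\max_{n'\in S}\ve q^k_{n'}$.

\begin{lemma}\label{lem:expose}
Assume $\Omega_1$. If $k$ dominates on $\{f_0,f\}\times S$ and $n$ is $k$-below $S$, then the seed $(f_0,S)$ exposes $(f,n)$.
\end{lemma}

\begin{proof}
Let $t_j=\max_{n'\in S}(b_{jn'}-b_{kn'})$, so that $t_k=0$. Since $k$ dominates on $\{f_0\}\times S$, every row $f'$ satisfies
\[
r^\circ_{f'}:=\max_{n'\in S}(T_{f'n'}-T_{f_0n'})=\max_j(a_{f'j}+t_j)-a_{f_0k}.
\]
Since $n$ is $k$-below $S$, we have $b_{jn}\le b_{kn}+t_j$ for all $j$. Hence
\[
T_{f'n}-r^\circ_{f'}\le a_{f_0k}+b_{kn}\qquad\text{for every row }f'.
\]
Equality holds for $f'=f$, because $r^\circ_f=a_{fk}-a_{f_0k}$ and $T_{fn}\ge a_{fk}+b_{kn}$. So $f$ maximizes $T_{f'n}-r^\circ_{f'}$. On $\Omega_1$, the difference $(y_{f'n}-r_{f'})-(T_{f'n}-r^\circ_{f'})$ lies in $[-6\tau-1,6\tau]$ for every $f'$. Therefore $z_{fn}\ge-12\tau-2\ge-13\tau$.
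\end{proof}

\begin{lemma}\label{lem:size}
With probability $1-O(m^{-3})$, the blocks selected by the algorithm have total size $O(m\,\ell^{2K-1})$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dom} to each of the $K$ relations $\ve q_n^k\le\ve p_f^k$. This covers all entries by blocks $R_i\times C_i$, on each of which one component $k_i$ dominates. Each row and each column takes part in at most $\Gamma$ of these blocks. The cover depends only on $\M$ and is not known to the algorithm.

\emph{Good seeds}: Consider one round, conditionally on the data and on the earlier rounds. Call a pair $(f,i)$ \emph{heavy} if $f\in R_i$ and $|\cU_f\cap C_i|\ge|\cU_f|/(2\Gamma)>0$. In each row the other pairs cover at most half of $\cU_f$, so
\begin{equation}\label{eq:heavy}
\sum_{(f,i)\text{ heavy}}|\cU_f\cap C_i|\ge|\cU|/2 .
\end{equation}
Call a list $S$ \emph{good} for a heavy pair if $S\subset\cU_f\cap C_i$ and at least half of $\cU_f\cap C_i$ is $k_i$-below $S$.

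A list drawn for row $f$ falls in $\cU_f\cap C_i$ with probability at least $(2\Gamma)^{-4K}$. Conditionally on this, draw one more column uniformly from $\cU_f\cap C_i$. It fails to be $k_i$-below $S$ only if it is the strict maximum of the $4K+1$ draws in one of $K-1$ coordinates. By exchangeability this has probability at most $1/4$. By Markov's inequality, $S$ is then good with conditional probability at least $1/2$. So a given heavy pair receives no good list in $Q$ draws with probability at most $e^{-\tau}$.

There are at most $m^2$ rounds and $m\Gamma$ heavy pairs per round. With probability $1-O(m^{-3})$, the event $\Omega_1$ holds and, in every round, every heavy pair $(f,i)$ receives a good list $S_{f,i}$. We assume this from now on.

\emph{A dense exposed block}: For each $i$, consider the set of pairs $(f,n)$ such that $(f,i)$ is heavy, $n\in C_i$, and $n$ is $k_i$-below $S_{f,i}$. This is again a dominance relation in $\RR^{K-1}$, and we partition it by Lemma~\ref{lem:dom}. Over all $i$, the resulting blocks have total size at most
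\[
\ell^{K-1}\sum_i(|R_i|+|C_i|)\le\ell^{K-1}\Gamma m .
\]
By \eqref{eq:heavy} they contain at least $|\cU|/4$ entries of $\cU$, counted with multiplicity. One of them, say $A\times B\subset R_i\times C_i$, thus contains at least $(|A|+|B|)\,|\cU|/(4\ell^{K-1}\Gamma m)$ entries of $\cU$.

Pick any $f_0\in A$ and let $S=S_{f_0,i}$. Component $k_i$ dominates on $A\times S\subset R_i\times C_i$, and every column of $B$ is $k_i$-below $S$. By Lemma~\ref{lem:expose}, the seed $(f_0,S)$ exposes all of $A\times B$.

\emph{Summation}: If the round selects a block of size $s$ and removes $u$ entries, Step~2 now guarantees
\[
s\le8\ell^{K-1}\Gamma m\,\frac{u}{|\cU|}.
\]
The sum of $u/|\cU|$ over the rounds is at most $\sum_{j\le FN}1/j=O(\ell)$.
\end{proof}

\subsection{Accuracy and complexity}

\begin{theorem}[Near-optimal estimation in polynomial time]\label{th:algo}
For every fixed $K$, the algorithm satisfies
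\[
\sup_{\M\in\cM_K}\EE\,L(\hat\X,\M)=O(m\log^{4K+3}m).
\]
It always stops after polynomially many arithmetic operations, and their expected number is $m^4(\log m)^{O(K^2)}$.
\end{theorem}

\begin{proof}
Each entry is estimated once, as an exposed entry of a selected block. By Lemmas~\ref{lem:block} and~\ref{lem:size}, with probability $1-O(m^{-3})$,
\[
\sum_{f,n}\log^2(\hat x_{fn}/\mu_{fn})=O(m\,\ell^{4K+3}).
\]
The complementary event contributes $O(1)$ to $\EE L$.

A round examines at most $FQ$ seeds, at cost $O(FN)$ each, and computes one SVD. It costs $m^3(\log m)^{O(K^2)}$ operations. The number of rounds is at most the total size of the blocks, and it never exceeds $FN$. Its mean is therefore $O(m\,\ell^{2K-1})$.
\end{proof}

The inequalities in Lemmas~\ref{lem:block} and~\ref{lem:expose} leave room for errors $O(m^{-3})$ in the $y_{fn}$ and in the SVD. The guarantee thus holds for data rounded to $\lceil3\log_2m\rceil$ significant bits, with a running time polynomial in the length of the input.

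\paragraph{Connections with other works} Rescaling before an SVD is the principle of biwhitening \citep{landa22}. Singular value thresholding for latent variable models is due to \citet{chatterjee15}, and low-rank approximation through Taylor expansion is used by \citet{udell19}, in both cases with latent variables in a bounded set. Greedy covering by densest subgraphs is the method of \citet{cohen03} for distance labeling. The new steps are Lemmas~\ref{lem:expose} and~\ref{lem:size}. They find the necessary rescalings from noisy data without ever identifying the components.

\section{Hardness of estimation in factored form}\label{sec:hard}

The estimate of Section~\ref{sec:algo} need not belong to $\cM_K$. In this section we show that this cannot be repaired. We hide a coloring of a graph in three quiet components, and use $K-3$ known components to drown every entry that would reveal it.

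\subsection{A matrix built from a planar graph}

We use two published results. First, deciding whether a planar graph is 3-colorable is NP-complete \citep{gjs76}. Second, given a planar graph on $d$ vertices, one can compute in polynomial time three bijections $\pi_1,\pi_2,\pi_3$ from the vertices to $\{1,\dots,d\}$ with the following property \citep{schnyder89}. For every edge $uu'$ and every other vertex $u''$,
\begin{equation}\label{eq:schnyder}
\pi_j(u'')>\max\{\pi_j(u),\pi_j(u')\}\quad\text{for some }j .
\end{equation}

Fix $K\ge6$, a planar graph, and an integer $Z\ge2^{20}K^5$. Put $\pi_j=\pi_3$ for $3<j\le K-3$, and $\boldsymbol\pi=(\pi_j)_{j\le K-3}$. The \emph{main} rows and columns carry the following points of $\RR^{K-3}$. Each edge gives two rows, one for each orientation.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l||l|l|}
\hline
row $f$ & $\ve p_f$ & column $n$ & $\ve q_n$\\
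\hline
oriented edge $(u,u')$ & $\max\{\boldsymbol\pi(u),\boldsymbol\pi(u')\}$ & vertex $u$ & $\boldsymbol\pi(u)$\\
$f_1,f_2,f_3$ & $(d+1,0,\dots,0)$ & $n_1,n_2,n_3$ & $(d+1,0,\dots,0)$\\
$f_*$ & $(d+1,\dots,d+1)$ & $n_*$ & $(0,\dots,0)$\\
\hline
\end{tabular}
\end{center}
A main entry is \emph{visible} if $\ve q_n\le\ve p_f$. By \eqref{eq:schnyder}, the visible entries are exactly the following, and we give each of them a \emph{label}.
\begin{itemize}
\item In row $(u,u')$: the columns $u,u',n_*$, with labels $1,0,1$.
\item In row $f_i$: the columns $n_i$ and $n_*$ with label $1$, and the two columns $n_{i'}$, $i'\ne i$, with label $0$.
\item In row $f_*$: all main columns, with label $3$ at $n_*$ and label $1$ elsewhere.
\end{itemize}

On the main rows and columns, define $K-3$ \emph{masking} components by
\[
w_{fj}=Z^{-2p_{fj}-1},\qquad h_{jn}=Z^{2q_{nj}}.
\]
At a visible entry each of them is at most $1/Z$. At any other main entry, one of them is at least $Z$.

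We also append $K-3$ \emph{anchor} rows and $K-3$ anchor columns. On anchor row $j$ and on anchor column $j$, the masking factors equal $1$ for component $j$ and $Z^{-2d-3}$ for the others.

Let $\tilde\M$ be the sum of the masking components, plus the labels at the visible entries. It is a positive matrix. Its entry at main row $f$ and anchor column $j$ is at most $2w_{fj}$, and its entry at anchor row $j$ and main column $n$ is at most $2h_{jn}$. On the anchor rows and columns, its diagonal entries are at least $1$ and its off-diagonal entries are at most $1/Z$.

\begin{lemma}\label{lem:gadget}
\leavevmode
\begin{itemize}
\item[(i)] If the graph is 3-colorable, some $\M\in\cM_K$ satisfies $\tilde\M\le\M\le(1+1/Z)\tilde\M$.
\item[(ii)] If some $\X\in\cM_K$ satisfies $\tilde\M/4\le\X\le4\tilde\M$, the graph is 3-colorable.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\chi$ be a proper coloring, and let $\ve e_1,\ve e_2,\ve e_3$ be the canonical basis of $\RR^3$. Add three components to the masking ones. Their factor is $\ve e_{\chi(u)}$ on row $(u,u')$ and on column $u$, $\ve e_i$ on $f_i$ and $n_i$, $(1,1,1)$ on $f_*$ and $n_*$, and zero on the anchors. They reproduce all the labels. At the other main entries they add $0$ or $1$ to a value of at least $Z$.

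(ii) Write $\X=\sum_{k\le K}\X^k$, where each $\X^k$ is nonnegative of rank at most one. We use repeatedly the identity
\begin{equation}\label{eq:cross}
x^k_{fn}\,x^k_{f'n'}=x^k_{fn'}\,x^k_{f'n}.
\end{equation}
Let $c=1/(4K)$, and say that $k$ \emph{carries} an entry if $\X^k$ is at least $c$ there. Every entry where $\tilde\M\ge1$ has a carrier. Also, $\X$ is at most $8$ at entries with label $1$, and at most $4K/Z$ at entries with label $0$.

\emph{Only three components are available}: Choose a carrier for each diagonal anchor entry. These carriers are distinct, by \eqref{eq:cross} and $16/Z^2<c^2$. At a visible entry, the carrier $k$ of anchor $j$ satisfies
\[
x^k_{fn}\le(8w_{fj})(8h_{jn})/c\le64/(cZ)<c .
\]
So the entries with positive label are carried only by the three remaining components.

\emph{These components are controlled by row $f_*$}: The entries $(f_i,n_i)$ have distinct carriers, since $(4K/Z)^2<c^2$. Number the three components so that $i$ carries $(f_i,n_i)$. If $i'\ne i$ carried $(f_*,n_i)$, then \eqref{eq:cross} applied with $(f_{i'},n_{i'})$ would give $c^2\le32K/Z$, which is false. So $i$ carries $(f_*,n_i)$, and likewise $(f_i,n_*)$. By \eqref{eq:cross}, $x^i_{f_*n_*}\ge c^2/8$. For any oriented edge $f$ and any column $n$, we deduce
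\begin{equation}\label{eq:control}
x^i_{fn}=\frac{x^i_{fn_*}\,x^i_{f_*n}}{x^i_{f_*n_*}}\le\frac{64}{c^2}\,x^i_{f_*n}.
\end{equation}

\emph{The coloring}: For a vertex $u$, let $I_u=\{i\le3:x^i_{f_*u}\ge c^3/64\}$. Let $f=(u,u')$ be an oriented edge, and let $i$ carry $(f,u)$. Then $i\in I_u$ by \eqref{eq:control}. On the other hand,
\[
x^i_{f_*u'}=\frac{x^i_{f_*u}\,x^i_{fu'}}{x^i_{fu}}\le\frac{32K}{cZ}<\frac{c^3}{64},
\]
so $i\notin I_{u'}$. Using both orientations, neither of $I_u$ and $I_{u'}$ contains the other. The subsets of $\{1,2,3\}$ split into the three chains
\[
\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad\{2\}\subset\{2,3\},\qquad\{3\}\subset\{1,3\}.
\]
Coloring $u$ by the chain that contains $I_u$ gives a proper 3-coloring.
\end{proof}

\subsection{Reduction from 3-coloring}

As at the end of Section~\ref{sec:algo}, algorithms receive the $v_{fn}$ as binary rationals rounded to $\lceil3\log_2m\rceil$ significant bits. The proof is the same for any polynomial number of bits.

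\begin{theorem}[No polynomial rate in factored form]\label{th:hard}
Fix $K\ge6$ and $\epsilon>0$. Suppose that a randomized polynomial-time algorithm outputs rational factors $\hat\W\in\RR_+^{N\times K}$ and $\hat\HH\in\RR_+^{K\times N}$ such that, for all large $F=N$ and all $\M\in\cM_K$,
\[
\EE\,L(\hat\W\hat\HH,\M)\le N^{2-\epsilon}.
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
Given a planar graph, let $F_0\times N_0$ be the dimensions of $\tilde\M$. Choose a sufficiently large multiple $N$ of $F_0N_0$, polynomial in $d$, such that $N^\epsilon\ge4F_0N_0$. Take $Z=2^{20}K^5\lceil\alpha\rceil N$. Repeat each row of $\tilde\M$ exactly $N/F_0$ times and each column $N/N_0$ times. This gives an $N\times N$ matrix $\tilde\M'$ whose entries have $O(d\log Z)$ bits.

Draw rounded data from \eqref{eq:model} with mean $\tilde\M'$. This can be done in polynomial time within total variation distance $1/8$, by numerical inversion of the Gamma distribution function. Run the algorithm. \emph{Accept} if its output is a pair of nonnegative factors of the required dimensions and fewer than $N^2/(F_0N_0)$ entries of their product lie outside $[\tilde\M'/4,\,4\tilde\M']$.

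Suppose that we accept. Choose uniformly one copy of each row and of each column of $\tilde\M$. The resulting submatrix of $\hat\W\hat\HH$ has on average fewer than one entry outside the allowed range, so some choice has none. By Lemma~\ref{lem:gadget}(ii), the graph is 3-colorable.

Conversely, suppose that the graph is 3-colorable. Let $\M'\in\cM_K$ be obtained from Lemma~\ref{lem:gadget}(i) by the same repetitions. On data with mean $\M'$, Markov's inequality gives $L<N^2/(F_0N_0)$ with probability at least $3/4$. An entry that contributes less than $1$ to $L$ is within a factor $e$ of $\M'$, hence within a factor $4$ of $\tilde\M'$. So on such data we would accept with probability at least $3/4$. Now
\[
\alpha D_0(\M'|\tilde\M')\le\alpha N^2/(2Z^2),
\]
so by Pinsker's inequality the two laws of $\V$ are within total variation distance $1/8$. We therefore accept with probability at least $1/2$, and planar 3-colorability belongs to RP.
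\end{proof}

The theorem applies in particular to the majorization-minimization, majorization-equalization and heuristic algorithms of \citet{fi11}, whatever the value of $\beta$, the initialization and the restarts, provided the whole computation takes polynomial time.

\paragraph{Connections with other works} Exact NMF is NP-hard when $K$ is part of the input \citep{vavasis09}, and is solvable in polynomial time for fixed $K$ \citep{arora12}. The hardness in Theorem~\ref{th:hard} is thus caused by the noise. \citet{vandaele26} proves that approximate NMF in the Frobenius norm is NP-hard at rank two, which concerns optimization on worst-case data. The closest result is that of \citet{shitov14}, who proves that max-plus factorization is NP-hard for every fixed inner dimension of at least $7$. A max-plus product determines the ordinary product only up to a factor $K$. This is not enough to simulate \eqref{eq:model}, which is why we need the precision of Lemma~\ref{lem:gadget}(i). The link between colorings and representations by linear orders goes back to \citet{yannakakis82}.

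\section{Variants of IS-NMF}\label{sec:var}

The proof of Theorem~\ref{th:is}(i) adapts to two common situations.

\paragraph{Missing data} Suppose that $\M\in\cM_K$ and that each entry is observed independently with probability $\rho$, a model for the interpolation experiment of \citet[Section~5.3]{fi11}. Restrict $D_0$ in \eqref{eq:est}, and $\cE$, to the observed entries, but let $L$ run over all entries. By \eqref{eq:cosh} and $\alpha\ge1$, inequality \eqref{eq:laplace} becomes
\[
\EE\,e^{-\alpha\cE(\Delta)/2}=\prod_{f,n}\big[1-\rho+\rho\cosh(\Delta_{fn}/2)^{-\alpha}\big]\le e^{-\rho L(\Delta)/9}.
\]
On $\Omega$, clipping $\hat\Delta$ to $[-b,b]$ affects only unobserved entries, so it changes neither $\cE$ nor $L$. The proof then goes through with the constant $5$ replaced by $9\alpha/(2\rho)$, and gives
\[
\EE\,L(\hat\X,\M)=O\big((Km\log m+\delta)/\rho\big).
\]
For bounded $\delta$, almost all missing entries are thus recovered in relative error as soon as the number of observations is large compared with $Km\log m$. No incoherence assumption is needed.

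\paragraph{Unknown number of components} Let $\cN_K$ be the set used in the proof for a given $K$. Let $\mathrm{pen}(K)=CKm\log m$, where $C$ depends only on $\alpha$ and is such that $\alpha\,\mathrm{pen}(K)/2\ge\log|\cN_K|+K$. Minimize $D_0(\V|\X)+\mathrm{pen}(K)$ over $K$ and $\X\in\cM_K$, within $\delta$. Redefine $Y$ as the positive part of the maximum of $L(\Delta)/5-\cE(\Delta)-\mathrm{pen}(K)$ over $K$ and $\Delta\in\cN_K$. By \eqref{eq:laplace}, $\EE e^{\alpha Y/2}\le1+\sum_Ke^{-K}\le2$. The same proof yields, for every positive $\M$,
\[
\EE\,L(\hat\X,\M)\le5\min_K\Big\{\inf_{\X\in\cM_K}D_0(\M|\X)+\mathrm{pen}(K)\Big\}+5\delta+O(m).
\]

\section{Conclusions}\label{sec:conc}

We have studied NMF under multiplicative noise when every entry must be estimated in relative error and the dynamic range is arbitrary. The findings are the following.
\begin{itemize}
\item IS-NMF is minimax optimal up to one logarithmic factor, and it is the only $\beta$-NMF whose mean error tends to zero uniformly over the model (Section~\ref{sec:stat}).
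\item For every fixed $K$, the minimax rate is attained up to logarithmic factors in $m^{4+o(1)}$ operations, by an estimator that does not compute factors (Section~\ref{sec:algo}).
\item For every fixed $K\ge6$, no polynomial-time algorithm that returns $K$ nonnegative components converges at a polynomial rate, unless $\mathrm{NP}=\mathrm{RP}$ (Section~\ref{sec:hard}).
\end{itemize}

Three questions remain open. The first is whether the logarithm in Theorem~\ref{th:is}(i) can be removed. The second is the complexity of estimation in factored form for $2\le K\le5$. The third is the dependence on $K$ in Theorem~\ref{th:algo}. Its powers of $\log m$ grow with $K$, so the guarantee is asymptotic and the algorithm is not practical as stated. We do not know whether both the running time and the error can be made polynomial in $K$.

\begin{thebibliography}{99}\small

\bibitem[Arora et~al.(2012)]{arora12} S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In \emph{Proc. STOC}, 2012.

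\bibitem[Baraud and Chen(2024)]{baraud24} Y.~Baraud and J.~Chen. Robust estimation of a regression function in exponential families. \emph{Journal of Statistical Planning and Inference}, 2024.

\bibitem[Barron and Cover(1991)]{barron91} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1991.

\bibitem[Basu et~al.(1998)]{basu98} A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85, 1998.

\bibitem[Bentley(1980)]{bentley80} J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Communications of the ACM}, 23, 1980.

\bibitem[Charikar(2000)]{charikar00} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. In \emph{Proc. APPROX}, 2000.

\bibitem[Chatterjee(2015)]{chatterjee15} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics}, 43, 2015.

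\bibitem[Cohen et~al.(2003)]{cohen03} E.~Cohen, E.~Halperin, H.~Kaplan and U.~Zwick. Reachability and distance queries via 2-hop labels. \emph{SIAM Journal on Computing}, 32, 2003.

\bibitem[F\'evotte et~al.(2009)]{fbd09} C.~F\'evotte, N.~Bertin and J.-L. Durrieu. Nonnegative matrix factorization with the Itakura-Saito divergence: with application to music analysis. \emph{Neural Computation}, 21, 2009.

\bibitem[F\'evotte and Idier(2011)]{fi11} C.~F\'evotte and J.~Idier. Algorithms for nonnegative matrix factorization with the $\beta$-divergence. \emph{Neural Computation}, 23, 2011. arXiv:1010.1763.

\bibitem[Garey et~al.(1976)]{gjs76} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.

\bibitem[Landa et~al.(2022)]{landa22} B.~Landa, T.~T. C.~K. Zhang and Y.~Kluger. Biwhitening reveals the rank of a count matrix. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.

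\bibitem[Lee and Seung(1999)]{lee99} D.~D. Lee and H.~S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature}, 401, 1999.

\bibitem[Sambasivan and Haupt(2018)]{sam18} A.~V. Sambasivan and J.~D. Haupt. Minimax lower bounds for noisy matrix completion under sparse factor models. \emph{IEEE Transactions on Information Theory}, 64, 2018. arXiv:1510.00701.

\bibitem[Schnyder(1989)]{schnyder89} W.~Schnyder. Planar graphs and poset dimension. \emph{Order}, 5, 1989.

\bibitem[Shitov(2014)]{shitov14} Y.~Shitov. The complexity of tropical matrix factorization. \emph{Advances in Mathematics}, 254, 2014.

\bibitem[Soni et~al.(2016)]{soni16} A.~Soni, S.~Jain, J.~Haupt and S.~Gonella. Noisy matrix completion under sparse factor models. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem[Srebro et~al.(2004)]{srebro04} N.~Srebro, N.~Alon and T.~Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In \emph{Proc. NIPS}, 2004.

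\bibitem[Udell and Townsend(2019)]{udell19} M.~Udell and A.~Townsend. Why are big data matrices approximately low rank? \emph{SIAM Journal on Mathematics of Data Science}, 1, 2019.

\bibitem[Vandaele(2026)]{vandaele26} A.~Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

\bibitem[Vavasis(2009)]{vavasis09} S.~A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM Journal on Optimization}, 20, 2009.

\bibitem[Yannakakis(1982)]{yannakakis82} M.~Yannakakis. The complexity of the partial order dimension problem. \emph{SIAM Journal on Algebraic and Discrete Methods}, 3, 1982.

\bibitem[Zhang and Ng(2020)]{zhang20} X.~Zhang and M.~K. Ng. Sparse nonnegative tensor factorization and completion with noisy observations. arXiv:2007.10626, 2020.

\end{thebibliography}
\end{document}
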